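# Spurious stationary points of implicit augmented Lagrangians and the price of slack variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit augmented Lagrangian method for minimizing $f+g\circ c$ removes slack variables with the proximal oracle of $g$, and it has been observed to avoid spurious solutions. We ask how many of them remain. For strongly convex $f$ and affine $c$, we prove sharp bounds on the mean number of local minimizers and stationary points, both for the subproblems and for the limits of the outer iteration at a given penalty. The bounds are determinants that do not depend on $g$, which may be any lower semicontinuous function bounded from below. A bound independent of $g$ also holds for arbitrary $C^2$ data. For quadratic $f$ and lattice-like $g$ the counts are exact, and each slack variable left in a subproblem doubles its mean number of local minimizers.

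**AMS subject classifications.** 90C26, 49J52, 65K05, 60D05

## 1 Introduction

Many nonsmooth and combinatorial models can be written as the generalized program
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\quad \varphi(x):=f(x)+g(c(x)). \tag{P}
$$
An augmented Lagrangian (AL) method replaces (P) by subproblems, each specified by a penalty parameter $\mu>0$ and a multiplier estimate $\hat y$. The *explicit* approach [7] keeps a slack variable $z$ and minimizes, up to a constant,
$$
p^{\rm S}(x,z):=f(x)+g(z)+\tfrac1{2\mu}\|c(x)+\mu\hat y-z\|^2 .
$$
The *implicit* approach of De Marchi [6] leaves $z$ to the oracle $\mathbf O_\mu(x,\hat y):=\operatorname{prox}_{\mu g}(c(x)+\mu\hat y)$ and minimizes
$$
p(x):=\min_z p^{\rm S}(x,z)=f(x)+g^\mu(c(x)+\mu\hat y),
$$
where $g^\mu$ is the Moreau envelope.

In the experiment of [6, Section 5], the global minimizer was found from 93% of the starting points without slack variables, from 28% with two, and from 19% with four. These formulations have the same solutions and KKT points, and De Marchi suspects that the oracle causes the difference. This suggests a question:

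> How many stationary points survive the oracle, and how many does a slack variable bring back?

One would expect the answer to depend on how complicated $g$ is. We show that, on average, it is controlled by the smooth data alone. The following is in force throughout.

> **Assumption 1.**
> (i) $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$;
> (ii) $g:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is lower semicontinuous (lsc) and bounded below;
> (iii) $\varphi$ is finite somewhere.

**Outline.** Section 2 fixes the tools and stationarity concepts. Section 3 proves a counting principle, which is applied to the outer iteration in Section 4 and to the subproblems in Section 5. Section 6 treats nonlinear data, Section 7 gives an example, and Section 8 concludes.

### 1.1 Related Work

Global and local convergence of the implicit method are studied in [6] and [8]. Benko and Mehlitz [4] show that making an implicit variable explicit can create artificial local minimizers. Proximal fixed-point conditions are known to be more selective than subdifferential ones; see $L$-stationarity in [3] and criticality in [16]. We quantify these effects.

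For semialgebraic problems, Drusvyatskiy, Ioffe and Lewis [10] prove that generic perturbations have finitely many critical points, with a bound that depends on the problem. Mean numbers of critical points have been studied for particular smooth or algebraic models, including the distance to a variety [9], least squares on a sphere [13], and empirical risks [2]. We know of no earlier bound that is uniform in the nonsmooth term.

Our tools are classical. We use the Minty parametrization [14] with the area formula, as in [1], and compare determinants on a contact set, as in the Alexandrov–Bakelman–Pucci method [5]. The exact count for lattice-like $g$ is close in spirit to the formulas of Edelsbrunner and Nikitenko [11], whose averages over Voronoi tessellations do not depend on the point set.

### 1.2 Approach and Contributions

Let $c(x)=Ax+b$ and $\nabla^2f\succeq Q\succ0$, and let $\kappa_1,\dots,\kappa_n$ be the eigenvalues of $Q^{-1}A^\top A/\mu$. The possible limits of the implicit method with penalty parameters at least $\mu$ are the *$\mu$-proximal KKT points* of Definition 2.2. Averaging over $\hat y$ in the first two rows, and over a linear term of $f$ in the last two, we obtain the following.

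| Mean number of | Sharp bound for all $g$ | Value for lattice-like $g$ |
|---|---|---|
| local minimizers of $p$ | $\prod(1+\kappa_i)$ | $\prod(1+\kappa_i)$ |
| $\Upsilon$-stationary pairs of $p$ | $\prod(1+2\kappa_i)$ | $\prod(1+\kappa_i)$ |
| locally optimal $\mu$-proximal KKT points | $\prod\max\{1,\kappa_i\}$ | $\prod\kappa_i$ |
| all $\mu$-proximal KKT points | $\prod\max\{1,2\kappa_i-1\}$ | $\prod\kappa_i$ |

The means are specified in Definition 3.1. The last column requires quadratic $f$ and, in its last two rows, invertible $A$. For $p^{\rm S}$ and for ordinary KKT points, the corresponding counts can be infinite. Moreover:

- For lattice-like $g$, a subproblem with $k$ slack variables has on average exactly $2^k$ times as many local minimizers as its marginal over those variables (Theorem 5.3).
- For nonconvex $f$ and nonlinear $c$, the expected number of stationary pairs is bounded by the integral of a determinant that does not involve $g$ (Theorem 6.1).

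The main idea is that every point certified by the oracle is a *global* minimizer of a stiffer problem. That problem has a unique solution for almost all data, so it suffices to compare the Jacobians of the two maps from points to data.

## 2 Notation and Fundamentals

### 2.1 Preliminaries

We write $\|v\|_B^2:=\langle v,Bv\rangle$. For symmetric matrices,
$$
-N\preceq M\preceq N\quad\Longrightarrow\quad|\det M|\le\det N. \tag{1}
$$
Indeed, if $N\succ0$, the eigenvalues of $N^{-1/2}MN^{-1/2}$ lie in $[-1,1]$; the general case follows by continuity. We also use Sylvester's identity $\det(I+UV)=\det(I+VU)$.

The area formula [12, Theorem 3.2.5] states that, for locally Lipschitz $T:\mathbb R^d\to\mathbb R^d$ and Borel $\omega\ge0$,
$$
\int\omega(\xi)\,|\det T'(\xi)|\,d\xi=\int\sum_{\xi\in T^{-1}(w)}\omega(\xi)\,dw .
$$
It also gives the measurability of the counting functions below.

Let $h:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be proper, lsc and bounded below. For $B\succeq0$, let $\Gamma_B=\Gamma_B(h)$ be the set of pairs $(z,y)$ such that
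$$
h(z')\ge h(z)+\langle y,z'-z\rangle-\tfrac12\|z'-z\|_B^2\qquad\text{for all }z'. \tag{2}
$$
For $B=I/\mu$ this is the graph of the level proximal subdifferential [17].

We call $h$ *spread* if one of its sublevel sets meets every ball of some fixed radius. We call it *lattice-like* if, in addition, its domain is countable. The indicator $\iota_{\mathbb Z^d}$ is an example, but no periodicity is required.

**Lemma 2.1.**
(i) $\Gamma_B$ is closed and increases with $B$.
(ii) If $B\succ0$, then $(z,y)\in\Gamma_B$ if and only if $z$ minimizes $h+\frac12\|w-\cdot\|_B^2$ for $w=z+B^{-1}y$. Every $w$ arises from some pair in $\Gamma_B$, and almost every $w$ from exactly one.
(iii) If $h$ is spread, then $y$ is bounded on $\Gamma_B$.

*Proof.* Part (i) follows from (2) and lower semicontinuity.

In (ii), the equivalence follows by expanding the square, and minimizers exist by coercivity. If $z$ is a minimizer, then $Bz$ is a subgradient at $w$ of the finite convex function $\sup_{z'}\{\langle Bz',\cdot\rangle-h(z')-\frac12\|z'\|_B^2\}$. This function is differentiable almost everywhere.

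In (iii) we may assume $B\succ0$. By (ii), $h(z)+\frac12\|y\|_{B^{-1}}^2$ is the minimum of $h+\frac12\|w-\cdot\|_B^2$. For spread $h$, this minimum is bounded above uniformly in $w$. ∎

### 2.2 Stationarity Concepts

Following [6], a pair $(x,z)$ is *$\Upsilon$-stationary* for $p$, with certificate $z$, if
$$
z\in\mathbf O_\mu(x,\hat y),\qquad \nabla f(x)+c'(x)^\top y=0,\qquad y:=\hat y+\tfrac1\mu\,(c(x)-z). \tag{3}
$$
The first condition is equivalent to $(z,y)\in\Gamma_{I/\mu}(g)$.

The implicit method [6, Section 3.3] takes $\hat y^k$ from a bounded safeguarding set. It computes $(x^k,z^k,y^k)$ satisfying (3) for $(\mu_k,\hat y^k)$, up to a residual $\varepsilon_k\to0$ in the gradient equation. It keeps $\mu_k$ if $\|c(x^k)-z^k\|$ has decreased by a fixed factor, and otherwise reduces $\mu_k$ by a fixed factor.

**Definition 2.2.** A point $x$ is a *$\mu$-proximal KKT point*, with multiplier $y$, if $\nabla f(x)+c'(x)^\top y=0$ and $c(x)\in\mathbf O_\mu(x,y)$.

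**Proposition 2.3.** If $\mu_k\ge\mu$ for all $k$, every accumulation point of $\{x^k\}$ is a $\mu$-proximal KKT point. Conversely, each such point with a multiplier in the safeguarding set gives a constant run with $\mu_k=\mu$.

*Proof.* The penalty parameter is reduced finitely often, so $c(x^k)-z^k\to0$ and $\{y^k\}$ is bounded. The pairs $(z^k,y^k)$ lie in the closed set $\Gamma_{I/\mu}(g)$, so we may pass to the limit along a subsequence. For the converse, take $x^k=x$, $z^k=c(x)$ and $\hat y^k=y$. ∎

In the explicit method, the ordinary KKT condition $y\in\partial g(c(x))$ already permits a constant run. For example, let $c=\mathrm{Id}$, $g=\iota_{\mathbb Z^n}$, and $f$ be strongly convex. Then every integer point is a KKT point, and every integer $z$ gives a strict local minimizer of $p^{\rm S}$.

## 3 A Counting Principle

### 3.1 Model Problem and Means

With $h$ as in Section 2.1, consider
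$$
V(w):=\min_{z\in\mathbb R^d}\ h(z)+\ell(w-z), \tag{M}
$$
where $\ell$ is $C^2$ with bounded Hessian, $\ell(0)=0$, $\nabla\ell(0)=0$ and $\nabla^2\ell\succeq S\succ0$.

Given $G\succeq0$, we call $z$ *$G$-stationary* for $w$ if $(z,\nabla\ell(w-z))\in\Gamma_G$. A point is *spurious* if it is not a global minimizer.

Some averaging is necessary. If $h$ is the indicator of $\{0\}\cup\{2^{-j}:j\in\mathbb N\}$, $\ell(a)=a^2/2$ and $G=4$, then every feasible point is $G$-stationary for $w=0$.

**Definition 3.1.** The *mean number* of points in a given class has either of the following meanings.

(a) *Level mean.* Suppose $W_t:=\{w: V(w)\le t\}$ has finite positive volume. Take the expected number of points in the class with cost at most $t$, for $w$ uniform in $W_t$.

(b) *Spatial mean.* Suppose $h$ is spread. Average the number of points in the class over $w\in w_0+r\Omega$, and take the upper limit as $r\to\infty$. Here $w_0$ is any fixed point and $\Omega$ any fixed centered ellipsoid.

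A class *obeys the bound $C$* if, in each sense that is defined, its mean number is at most $C$ and the mean number of its spurious members is at most $C-1$.

If $h$ is level-bounded, the level mean is defined for every $t>\inf h$.

### 3.2 Comparison with a Stiffer Problem

**Theorem 3.2.** Let $N\succeq G$ and $N\succeq\nabla^2\ell$ everywhere. Let $\mathcal Z(w)$ consist of the global minimizers and the $G$-stationary local minimizers of (M). Then, for every Borel $\omega\ge0$,
$$
\int\sum_{z\in\mathcal Z(w)}\omega\big(z+N^{-1}\nabla\ell(w-z)\big)\,dw\ \le\ \frac{\det N}{\det S}\int\omega(w)\,dw. \tag{4}
$$
If also $N\succeq2G-S$, then (4) remains true when all $G$-stationary points are added to $\mathcal Z(w)$.

*Proof.* Multiplying $h,\ell,S,G,N$ by a common positive constant, we may assume $N\preceq I$.

Every counted point satisfies $(z,\nabla\ell(w-z))\in\Gamma_N$. For $G$-stationary points this follows from $G\preceq N$. For global minimizers it follows from $\nabla^2\ell\preceq N$ and Taylor's formula.

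*Step 1: a chart.* Let $\psi$ be the closed convex hull of $h+\frac12\|\cdot\|^2$, and put
$$
Z:=\operatorname{prox}_\psi,\qquad Y:=\mathrm{Id}-2Z .
$$
If $(z,y)\in\Gamma_I$, then $h+\frac12\|\cdot\|^2$ has an affine minorant of slope $z+y$ that is exact at $z$. Hence $z+y\in\partial\psi(z)$, and $(z,y)=(Z(\xi),Y(\xi))$ for the unique point $\xi=2z+y$. For $0\preceq B\preceq I$, let $\Xi_B$ be the closed set of parameters $\xi$ of the pairs in $\Gamma_B$.

The map $Z$ is firmly nonexpansive and is the gradient of a convex function [15]. Thus $P:=Z'(\xi)$ exists almost everywhere and is symmetric, with $0\preceq P\preceq I$. For symmetric $B$, define
$$
M_B:=I-2P+P^{1/2}BP^{1/2}.
$$
This matrix is affine and increasing in $B$.

Since $\nabla\ell$ is a $C^1$ diffeomorphism, we can define
$$
T:=Z+(\nabla\ell)^{-1}\circ Y,\qquad T_N:=Z+N^{-1}Y,\qquad H(\xi):=\nabla^2\ell\big(T(\xi)-Z(\xi)\big).
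$$
The maps $T$ and $T_N$ are Lipschitz, and $T'=H^{-1}(I+(H-2I)P)$. The same formula holds for $T_N'$ with $N$ in place of $H$. Sylvester's identity gives
$$
\det T'=\frac{\det M_H}{\det H},\qquad \det T_N'=\frac{\det M_N}{\det N}. \tag{5}
$$

*Step 2: a sign criterion.* Let $\mathcal E$ be measurable. Suppose that for each $\xi\in\mathcal E$ there is a symmetric $B=B(\xi)$ such that, as $\xi'\to\xi$ within $\mathcal E$,
$$
\langle Y(\xi')-Y(\xi),Z(\xi')-Z(\xi)\rangle+\|Z(\xi')-Z(\xi)\|_B^2\ \ge\ -o(\|\xi'-\xi\|^2). \tag{6}
$$
We claim that $M_B\succeq0$ almost everywhere on $\mathcal E$.

Almost every $\xi\in\mathcal E$ is a density point at which $Z$ is differentiable. At such a point, every unit vector is a limit of directions from $\xi$ to nearby points of $\mathcal E$. So (6) yields
$$
P^{1/2}M_BP^{1/2}=P(I-2P)+PBP\succeq0 .
$$
Hence $M_B$ is positive semidefinite on the range of $P$. It is symmetric and acts as the identity on $\ker P$, which proves the claim.

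*Step 3: two applications.* Adding the inequalities (2) for two pairs in $\Gamma_G$ gives (6) with $B=G$. Therefore
$$
M_G\succeq0\quad\text{a.e. on }\Xi_G. \tag{7}
$$

Next, for $r\in(0,\infty]$, let $\mathcal M_r$ be the set of $\xi\in\Xi_N$ such that $Z(\xi)$ minimizes $h+\ell(T(\xi)-\cdot)$ on the open ball of radius $r$ about $Z(\xi)$. This set is closed, since $h$ is lsc.

Take nearby $\xi,\xi'\in\mathcal M_r$, and write $\delta=Z(\xi')-Z(\xi)$, $a=T(\xi)-Z(\xi)$ and $a'=T(\xi')-Z(\xi')$. Adding the two minimality inequalities cancels $h$ and leaves
$$
\begin{aligned}
0&\le\ell(a-\delta)-\ell(a)+\ell(a'+\delta)-\ell(a')\\
&=\langle Y(\xi')-Y(\xi),\delta\rangle+\|\delta\|_{H(\xi)}^2+o(\|\delta\|^2).
\end{aligned}
$$
This is (6) with $B=H$. Therefore
$$
M_H\succeq0\quad\text{a.e. on }\mathcal M:=\textstyle\bigcup_{j\ge1}\mathcal M_{1/j}. \tag{8}
$$

*Step 4: comparison.* Let $\mathcal E=\mathcal M$ for the first assertion and $\mathcal E=\mathcal M\cup\Xi_G$ for the second. We always have $M_H\preceq M_N$. Almost everywhere on $\mathcal M$, (8) gives $M_H\succeq-M_N$. For the second assertion, $H+N\succeq2G$ and (7) give
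$$
M_H+M_N\succeq2M_G\succeq0\quad\text{a.e. on }\Xi_G .
$$
By (1), (5) and $\det H\ge\det S$, it follows that
$$
|\det T'|\le\frac{\det N}{\det S}\,\det T_N'\quad\text{a.e. on }\mathcal E .
$$

The chart injects $\mathcal Z(w)$ into $\mathcal E\cap T^{-1}(w)$. By the area formula, the left side of (4) is therefore at most
$$
\int_{\mathcal E}(\omega\circ T_N)\,|\det T'|\ \le\ \frac{\det N}{\det S}\int_{\mathcal E}(\omega\circ T_N)\,|\det T_N'| .
$$
By Lemma 2.1(ii), almost every point has exactly one $T_N$-preimage in $\Xi_N\supseteq\mathcal E$. A second use of the area formula bounds the last integral by $\int\omega$. ∎

**Corollary 3.3.** In either case of Theorem 3.2, the class $\mathcal Z$ obeys the bound $\det N/\det S$.

*Proof.* For $z\in\mathcal Z(w)$, put $a=w-z$, $y=\nabla\ell(a)$ and $w'=z+N^{-1}y$. Since $\nabla^2\ell\preceq N$,
$$
\ell(N^{-1}y)\le\tfrac12\|y\|_{N^{-1}}^2,\qquad 0\le\ell(a-N^{-1}y)\le\ell(a)-\tfrac12\|y\|_{N^{-1}}^2 .
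$$
Hence $V(w')\le h(z)+\ell(a)$. Points of cost at most $t$ thus have $w'\in W_t$, and $\omega=1_{W_t}$ in (4) bounds the level mean.

If $h$ is spread, then $w'-w$ is uniformly bounded by Lemma 2.1(iii). Taking $\omega=1_{w_0+(r+r_0)\Omega}$, with $r_0$ fixed and large, bounds the spatial mean.

Finally, each $w$ in either average contributes at least one global minimizer. Subtracting it gives the bound for spurious points. ∎

### 3.3 Sharpness and Exact Counts

**Theorem 3.4.** Let $\ell=\frac12\|\cdot\|_S^2$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $S^{-1}G$.

(i) The $G$-stationary local minimizers obey the bound $\prod\max\{1,\lambda_i\}$, and all $G$-stationary points obey the bound $\prod\max\{1,2\lambda_i-1\}$. A single periodic $h$ attains both bounds in spatial mean.

(ii) If $G\succ0$, the proportion of $w$ that have a $G$-stationary global minimizer is at least $\prod\min\{1,\lambda_i\}$, under either average.

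(iii) If $G\succ0$ and $h$ is lattice-like, the spatial mean number of $G$-stationary points is exactly $\prod\lambda_i$. For almost every $w$, all of them are strict local minimizers.

*Proof.* After a linear change of variables, $S=I$ and $G=\operatorname{diag}(\lambda_i)$.

(i) Apply Corollary 3.3 with $N=\operatorname{diag}(\max\{1,\lambda_i\})$ and with $N=\operatorname{diag}(\max\{1,2\lambda_i-1\})$. For attainment, let $\{\cdot\}$ denote the fractional part and put
$$
h(z)=\sum_i\tfrac{\lambda_i}2\{z_i\}\big(1-\{z_i\}\big). \tag{9}
$$
Then $h+\frac12\|\cdot\|_G^2$ is convex, so $\Gamma_G$ is the whole graph of $\partial h$. In one coordinate, a period of this graph consists of the two segments
$$
\{0\}\times[-\lambda/2,\lambda/2],\qquad \{(\tau,\lambda(\tfrac12-\tau)):0<\tau<1\}.
$$
Their images under $w=z+y$ have lengths $\lambda$ and $|1-\lambda|$. Up to a null set of $w$, the first segment gives local minimizers, and the second does so exactly when $\lambda<1$.

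The two means are therefore $\max\{1,\lambda\}$ and $\lambda+|1-\lambda|=\max\{1,2\lambda-1\}$, and they multiply over coordinates. For almost every $w$, exactly one of the counted points is a global minimizer.

(ii) Let $B=\operatorname{diag}(\min\{1,\lambda_i\})$ and $\mathcal G:=\{z+y:(z,y)\in\Gamma_B\}$, a $\sigma$-compact set. Since $\Gamma_B\subseteq\Gamma_I\cap\Gamma_G$, every element of $\mathcal G$ has a $G$-stationary global minimizer.

Given $w$, choose $(z,y)\in\Gamma_B$ with $w=z+B^{-1}y$. Then $w':=z+y$ lies in $\mathcal G$, and
$$
V(w')\le h(z)+\tfrac12\|y\|_{B^{-1}}^2=\min\big(h+\tfrac12\|w-\cdot\|_B^2\big)\le V(w).
$$
Apply (4) to $\ell=\frac12\|\cdot\|_B^2$, with $(B,B,I)$ in place of $(S,G,N)$ and $\omega=1_{\mathcal G\cap W_t}$. This gives $\det B\cdot\operatorname{vol}W_t\le\operatorname{vol}(\mathcal G\cap W_t)$. For the spatial average, use $\omega=1_{\mathcal G\cap(w_0+(r+r_0)\Omega)}$ instead.

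(iii) The sets $Y_z:=\{y:(z,y)\in\Gamma_G\}$ are closed, convex and uniformly bounded. By Lemma 2.1(ii), the countably many cells $z+G^{-1}Y_z$ cover $\mathbb R^d$ and overlap in null sets.

The point $z$ is $G$-stationary exactly when $w\in z+Y_z$, a set whose volume is $\det G$ times that of its cell. Both sets lie in $z+r_0\Omega$ for a fixed $r_0$. Summing over $z$ shows that the integral of the count over $w_0+r\Omega$ lies between
$$
\det G\cdot\operatorname{vol}((r-2r_0)\Omega)\quad\text{and}\quad\det G\cdot\operatorname{vol}((r+2r_0)\Omega).
$$
So the averages converge to $\det G$.

For almost every $w$, each $G$-stationary $z$ has $y=w-z\in\operatorname{int}Y_z$, because boundaries of convex sets are null. Then (2) holds with an additional term $\epsilon\|z'-z\|$ on its right side, for some $\epsilon>0$. Hence $z$ is a strict local minimizer. ∎

The bounds in (i) are sharp for level means too. Restrict (9) to a large cube, and fix $t$ above the costs of its stationary points. The counts then change only in a boundary layer of fixed width.

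## 4 Augmented Lagrangian Method

In this section and the next, the smooth data satisfy the following.

> **Assumption 2.** $c(x)=Ax+b$, and $\nabla^2f\succeq Q\succ0$ everywhere.

No rank condition is imposed on $A$. Recall that $\kappa_i$ are the eigenvalues of $Q^{-1}A^\top A/\mu$.

We can write $f(x)=f_0(x)+\frac12\|x-w\|_Q^2$ with $f_0$ convex and bounded below, for instance by taking $w$ to be the minimizer of $f$. Varying $w$ changes $f$ by an affine function. Then (P) is the model (M) with $h=f_0+g\circ c$ and $\ell=\frac12\|\cdot\|_Q^2$, and means are understood accordingly.

**Theorem 4.1.** Let Assumption 2 hold.

(i) The $\mu$-proximal KKT points obey the bound $\prod\max\{1,2\kappa_i-1\}$. Those that are local minimizers of (P) obey the bound $\prod\max\{1,\kappa_i\}$. For every $Q,A,b,\mu$, both bounds are attained by some $g$ with $f_0=0$.

Suppose further that $f_0=0$ and that $A$ is invertible.

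(ii) For every $g$, some global minimizer is a $\mu$-proximal KKT point for a proportion of $w$ of at least $\prod\min\{1,\kappa_i\}$.

(iii) For every lattice-like $g$, the spatial mean number of $\mu$-proximal KKT points equals
$$
\prod\kappa_i=(\bar\mu/\mu)^n,\qquad \bar\mu:=\big(\det(A^\top A)/\det Q\big)^{1/n}.
$$
For almost every $w$, all of them are strict local minimizers.

*Proof.* Put $G=A^\top A/\mu$, and let $x$ be $\mu$-proximal with multiplier $y$. Evaluate (2) for $g$ at $z'=c(x')$ and add the gradient inequality for $f_0$. This gives $(x,\nabla f_0(x)+A^\top y)\in\Gamma_G(h)$. Since $\nabla f_0(x)+A^\top y=Q(w-x)$, the point $x$ is $G$-stationary.

If $f_0=0$ and $A$ is invertible, this argument reverses. Theorem 3.4 now gives everything except attainment for general $A$.

For attainment, take $h$ from (9), expressed in the original variables. It is constant along $\ker G=\ker A$. With $A^+$ the pseudoinverse, set $g(z):=h(A^+(z-b))$, so that $g\circ c=h$.

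If $(x,\eta)\in\Gamma_G(h)$, then (2) forces $\eta\perp\ker A$. Hence $y:=(A^+)^\top\eta$ satisfies $A^\top y=\eta$. Since $\|AA^+\delta\|\le\|\delta\|$,
$$
g(c(x)+\delta)=h(x+A^+\delta)\ge g(c(x))+\langle y,\delta\rangle-\tfrac1{2\mu}\|\delta\|^2 .
$$
So every $G$-stationary point is a $\mu$-proximal KKT point. ∎

When all $\kappa_i\le1$, the bound on spurious points in (i) is zero. This agrees with the elementary inclusion $\Gamma_G\subseteq\Gamma_Q$, and the theorem measures how fast that guarantee degrades as $\mu$ decreases.

Part (iii) identifies a penalty scale shared by all lattice-like problems. By Proposition 2.3, a bounded run with $\inf_k\mu_k\ge\mu>\bar\mu$ can exist only for a proportion of the data of at most $(\bar\mu/\mu)^n$. Below $\bar\mu$, the mean number of candidate limits is exponentially large in $n$.

## 5 Inner Problem and Slack Variables

### 5.1 The Implicit Subproblem

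Now $f$ is fixed, with minimizer $x_f$, and the multiplier estimate varies. Put
$$
K:=\tfrac1\mu AQ^{-1}A^\top,\qquad w:=c(x_f)+\mu\hat y .
$$
The nonzero eigenvalues of $K$ are the nonzero $\kappa_i$. The level mean now draws $\hat y$ uniformly from $\{\hat y:\min p\le t\}$ and counts points with $p(x)\le t$. The spatial mean applies when $g$ is spread.

**Theorem 5.1.** Let Assumption 2 hold.

(i) The local minimizers of $p$ obey the bound $\det(I+K)$.

(ii) The $\Upsilon$-stationary pairs of $p$ obey the bound $\det(I+2K)$.

(iii) If $\nabla^2f\equiv Q$, the bound in (ii) is attained by some $g$, and the bound in (i) is attained by every lattice-like $g$. In the latter case, for almost every $\hat y$, the $\Upsilon$-stationary pairs correspond bijectively to the local minimizers.

*Proof.* Define
$$
\ell(a):=\min_x\Big\{f(x)-f(x_f)+\tfrac1{2\mu}\|A(x-x_f)+a\|^2\Big\}.
$$
The minimizer $x(a)$ is $C^1$ by the implicit function theorem. The vector $y=\nabla\ell(a)$ satisfies
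$$
\mu y=A(x(a)-x_f)+a,\qquad \nabla f(x(a))+A^\top y=0 .
$$
Differentiating gives $\nabla^2\ell(a)=\big(\mu I+A\,\nabla^2f(x(a))^{-1}A^\top\big)^{-1}$. Hence
$$
S:=\tfrac1\mu(I+K)^{-1}\ \preceq\ \nabla^2\ell\ \preceq\ \tfrac1\mu I=:G .
$$
Also $\ell(0)=0$, $\nabla\ell(0)=0$, and
$$
\min_xp^{\rm S}(x,z)=f(x_f)+g(z)+\ell(w-z).
$$

Consider (M) with $h=g$. By (3), the pair $(x,z)$ is $\Upsilon$-stationary exactly when $x=x(w-z)$ and $z$ is $G$-stationary. Corresponding costs, and the optimal values, differ by the constant $f(x_f)$.

Let $x$ be a local minimizer of $p$ and $z\in\mathbf O_\mu(x,\hat y)$. For $x'$ near $x$ and all $z'$,
$$
p^{\rm S}(x',z')\ge p(x')\ge p^{\rm S}(x,z).
$$
Thus $x=x(w-z)$, and by continuity of $x(\cdot)$ the point $z$ is a $G$-stationary local minimizer of (M). Distinct $x$ have distinct certificates.

Corollary 3.3 with $N=G$ now gives (i). With $N=2G-S=(I+2K)S$ it gives (ii).

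If $f$ is quadratic, then $\ell=\frac12\|\cdot\|_S^2$ and $S^{-1}G=I+K$. Theorem 3.4(i) shows that (ii) is attained. For lattice-like $g$, Theorem 3.4(iii) gives exactly $\det(I+K)$ pairs on average. Its proof shows that, for almost every $\hat y$, each pair has $c(x)+\mu\hat y=z+\mu y$ in the interior of the cell of $z$. There $g^\mu=g(z)+\frac1{2\mu}\|\cdot-z\|^2$. Hence $x$ is a strict local minimizer and $z$ is its only certificate. ∎

The descent method of [6, Section 4] stays in its initial sublevel set, and its accumulation points are $\Upsilon$-stationary. Draw $\hat y$ as in the level mean. Since $\det(I+2K)\le e^{2\operatorname{tr}K}$, with probability at least $2-e^{2\operatorname{tr}K}$ that method accumulates only at *global* minimizers of $p$, from every starting point with $p(x^0)\le t$.

Sparsity penalties and conic constraints, such as complementarity or vanishing constraints, also admit a Gaussian bound with no restriction on the cost.

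**Proposition 5.2.** Let Assumption 2 hold with $\nabla^2f\equiv Q$ and $K\succ0$. Suppose $g(\tau z)\le g(z)$ for all $z$ and $\tau\in[0,1]$. If $w\sim\mathcal N(0,s^2K)$ for some $s>0$, the expected number of local minimizers of $p$ is at most $\det(I+K)$.

*Proof.* Let $(z,y)\in\Gamma_{I/\mu}(g)$. Taking $z'=\tau z$ in (2) and letting $\tau\uparrow1$ gives $\langle z,y\rangle\ge0$. Use (4) with $N=G=I/\mu$, so that $w':=z+\mu y$ satisfies $w=w'+\mu Ky$. Then
$$
\|w\|_{K^{-1}}^2-\|w'\|_{K^{-1}}^2=2\mu\langle z,y\rangle+2\mu^2\|y\|^2+\mu^2\|y\|_K^2\ge0 .
$$
So the Gaussian density at $w$ is at most its value at $w'$. Take $\omega$ to be this density. ∎

### 5.2 The Price of a Slack Variable

Let $E$ consist of $k$ columns of the $m\times m$ identity, and put $\Pi=EE^\top$. As in the intermediate and explicit formulations of [6, Section 5], we give slack variables $s\in\mathbb R^k$ to the selected components. This produces another instance of (P), with data
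$$
\tilde c(x,s)=\big((I-\Pi)c(x)+Es,\ E^\top c(x)-s\big),\qquad \tilde g(z,z')=g(z)+\iota_{\{0\}}(z').
$$
Let $\tilde p(x,s)$ be its implicit subproblem for the estimate $(\hat y,\hat y')$. We fix $\hat y'$ and average over $\hat y$.

Lifting also weakens the penalty on the selected components. To separate out this effect, we compare $\tilde p$ with its own marginal $\bar p(x):=\min_s\tilde p(x,s)$. The marginal has the same optimal value and the same globally optimal $x$.

**Theorem 5.3.** Let Assumption 2 hold with $\nabla^2f\equiv Q$, and let $g$ be lattice-like. The spatial mean numbers of local minimizers of $\tilde p$ and $\bar p$ are, respectively,
$$
\det(I+K+\Pi)\qquad\text{and}\qquad 2^{-k}\det(I+K+\Pi).
$$
In particular, their ratio is $2^k$ for all $g,Q,A,\mu$.

*Proof.* Substitute $e=s-E^\top c(x)-\mu\hat y'$ and put $\bar y=\hat y+E\hat y'$. This invertible change of variables gives
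$$
\tilde p=f(x)+\tfrac1{2\mu}\|e\|^2+g^\mu\big(c(x)+Ee+\mu\bar y\big). \tag{10}
$$
This is a subproblem as in Theorem 5.1, with Hessian $\operatorname{diag}(Q,I/\mu)$ and constraint matrix $[A\ \ E]$. Its matrix $K$ is $K+\Pi$, which gives the first value.

Put $\Delta=I+\Pi$. Minimizing (10) over $e$ yields
$$
\bar p(x)=f(x)+\min_z\Big\{g(z)+\tfrac1{2\mu}\|c(x)+\mu\bar y-z\|_{\Delta^{-1}}^2\Big\}.
$$
This is the implicit subproblem for $\Delta^{-1/2}c$ and the lattice-like function $g(\Delta^{1/2}\,\cdot)$, with estimate $\Delta^{-1/2}\bar y$. By Theorem 5.1(iii), its mean is
$$
\det(I+\Delta^{-1/2}K\Delta^{-1/2})=\det(\Delta+K)/\det\Delta,
$$
and $\det\Delta=2^k$. ∎

As $K\to0$, the mean number of spurious stationary pairs of $p$ tends to zero, uniformly in $g$. For lattice-like $g$, the lifted subproblem keeps at least $2^k$ local minimizers on average, however strongly convex $f$ is.

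## 6 Nonlinear Data

We now drop Assumption 2 and perturb the data to $f-\langle v,\cdot\rangle$ and $c+b$. Write
$$
H(x,y):=\nabla^2f(x)+\sum_iy_i\nabla^2c_i(x),\qquad G(x):=\tfrac1\mu c'(x)^\top c'(x).
$$
Fix a Borel set $X\subseteq\mathbb R^n$ and $\rho>0$. Let $n_{-1}(v,b)$ count the pairs $(x,y)$ satisfying Definition 2.2. Let $n_{+1}(v,b)$ count the $\Upsilon$-stationary pairs for a fixed $\hat y$. In both cases we count only pairs with $x\in X$ and $\|y\|\le\rho$.

**Theorem 6.1.** Let $\sigma\in\{-1,+1\}$, and let $\Lambda$ be a measurable field of symmetric matrices with
$$
-\Lambda(x)\preceq H(x,y)+\sigma G(x)\preceq\Lambda(x)\qquad(x\in X,\ \|y\|\le\rho).
$$
Let $v$ have a density bounded by $D$, and let $b$ be independent of $v$ and uniform in a ball of radius $r$. Then, for every $g$,
$$
\mathbb E\,n_\sigma\le D\Big(1+\frac{\mu\rho}r\Big)^m\int_X\det\big(\Lambda(x)+G(x)\big)\,dx .
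$$

*Proof.* Use the chart from Step 1 of Theorem 3.2 for $h=\mu g$, and put $U=\mathrm{Id}-Z$. Each $(z,y)\in\Gamma_{I/\mu}(g)$ has $z=Z(\xi)$ and $z+\mu y=U(\xi)$ for a unique $\xi$. Set
$$
(F_1,F_2,b_0)=\begin{cases}(Z,U,0)&\text{if }\sigma=-1,\\(U,Z,\mu\hat y)&\text{if }\sigma=+1.\end{cases}
$$
In both cases $y=\sigma(F_1-F_2)/\mu$. The counted pairs give distinct preimages of $(v,b)$ under the locally Lipschitz map
$$
\Phi(x,\xi):=\big(\nabla f(x)+c'(x)^\top y(\xi),\ F_1(\xi)-c(x)-b_0\big).
$$

Fix $x\in X$. Write $A=c'(x)$ and $P_i=F_i'(\xi)$, so that $P_1,P_2\succeq0$ and $P_1+P_2=I$. The estimate we seek at $x$ is continuous in $\Lambda(x)$, so we may assume $\Lambda\succ0$.

If $P_1\succ0$, then $M:=P_1^{-1}-I\succeq0$, and a Schur complement gives
$$
\det\Phi'=\det P_1\cdot\det\big(H+\sigma G-\tfrac\sigma\mu A^\top MA\big).
$$
Put $B:=\frac1\mu A\Lambda^{-1}A^\top+\epsilon I$ with $\epsilon>0$. By (1) and Sylvester's identity,
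$$
\begin{aligned}
|\det\Phi'|&\le\det P_1\cdot\det\big(\Lambda+\tfrac1\mu A^\top MA\big)\\
&\le\det P_1\cdot\det\Lambda\cdot\det(I+BM)=\det\Lambda\cdot\det(P_1+BP_2).
\end{aligned}
$$
By continuity, the resulting inequality also holds for singular $P_1$.

The map $\Theta:=(I+B)^{-1}(F_1+BF_2)$ is injective. Indeed, increments between two points with the same image satisfy $\delta F_1=-B\,\delta F_2$. Firm nonexpansiveness gives $\langle\delta F_1,\delta F_2\rangle\ge0$, so both increments vanish. Since $F_1+F_2=\mathrm{Id}$, the two points coincide.

For the parameters $\xi$ under consideration, $F_1(\xi)$ lies in a ball of radius $r$, and $\|\Theta-F_1\|\le\|F_2-F_1\|\le\mu\rho$. Integrating over these $\xi$ gives
$$
\int|\det\Phi'|\,d\xi\le\det\Lambda\,\det(I+B)\int|\det\Theta'|\,d\xi\le\det\Lambda\,\det(I+B)\,\operatorname{vol}\mathbb B_{r+\mu\rho}.
$$
As $\epsilon\to0$, the product $\det\Lambda\,\det(I+B)$ tends to $\det(\Lambda+G)$. Now integrate over $X$, apply the area formula to $\Phi$, and bound the joint density of $(v,b)$ by $D/\operatorname{vol}\mathbb B_r$. ∎

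For bounded $X$, one may take $\Lambda=G+\beta I$ with $\beta=\sup\|H\|$. Both counts are then $O(\mu^{-q})$ as $\mu\to0$, uniformly in $g$, where $q$ is the largest rank of $c'$ on $X$.

For quadratic $f$ and affine $c$, in coordinates with $Q=I$, one may take the matrix absolute value $\Lambda=|I+\sigma G|$. The integrand is then the sharp constant for all stationary points in Theorem 4.1(i) or Theorem 5.1(ii).

## 7 Example and Comparison

Consider $q$ vanishing constraints. Let $c=\mathrm{Id}$ on $\mathbb R^{2q}$, let $f=\|\cdot\|^2/(2\kappa\mu)$, and let $g$ be the indicator of $D_{\rm VC}^q$, where
$$
D_{\rm VC}=\{(z_1,z_2):z_1\ge0,\ z_1z_2\ge0\}.
$$
Then $K=\kappa I$. Let $\hat y$ be standard Gaussian and $\hat y'=0$, so that the blocks are independent.

In one block, put $\alpha_i=2+\kappa$ if component $i$ has a slack variable and $\alpha_i=1+\kappa$ otherwise. By (10) and the proof of Theorem 5.1, stationarity means
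$$
w=z+\operatorname{diag}(\alpha_1,\alpha_2)\,u,\qquad z\text{ is a projection of }z+u\text{ onto }D_{\rm VC}.
$$
In each of the first three open quadrants of $w$ there is one solution. In the fourth there are two candidates:

- $z=(0,w_2)$ is a solution if and only if $w_1\le\alpha_1|w_2|$;
- $z=(w_1,0)$ is a solution if and only if $|w_2|\le\alpha_2w_1$.

Almost surely each solution gives a local minimizer, because $g^\mu$ is a convex quadratic near $z+u$. A block therefore has two local minimizers with probability
$$
\theta=\frac{\arctan\alpha_1+\arctan\alpha_2}{2\pi}-\frac14,
$$
and one otherwise. For $p^{\rm S}$, both candidates give local minimizers throughout the fourth quadrant, so $\theta=1/4$.

The expected count is $(1+\theta)^q$, and the probability of having no spurious local minimizer is $(1-\theta)^q$. For $q=20$ and $\kappa=0.01$ these formulas give:

| Subproblem | Expected local minimizers | No spurious minimizer |
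|---|---|---|
| implicit | 1.03 | 96.9% |
| one slack per block | 2.77 | 34.1% |
| two slacks per block | 7.11 | 11.4% |
| explicit function $p^{\rm S}$ | 86.7 | 0.3% |

The ordering is the one reported in [6, Section 5]. That experiment concerns another problem and full algorithmic runs, so the percentages themselves are not comparable.

## 8 Concluding Remarks

The proximal oracle reduces a possibly infinite set of stationary points to one whose mean size is bounded in terms of the smooth data and the penalty alone. The bounds are sharp for strongly convex costs and affine constraints. For quadratic costs and lattice-like $g$, each slack variable costs exactly a factor of two.

The results concern means under the stated distributions. They do not describe basins of attraction, nor the distribution of the multiplier estimates generated along a run. Two questions remain open: whether the counts concentrate in high dimension, and what the sharp analogue of Theorem 6.1 is when only local minimizers are counted.
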